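# Minimax Limits of Variable Selection under Strong Heredity in Regression-based Estimation of Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

Penalized dynamic weighted least squares (pdWOLS) selects tailoring variables by writing each treatment interaction as $\psi_j=\psi_0\tau_j\beta_j$ and penalizing $\|\beta\|_1$ and $\|\tau\|_1$. Its theory keeps the number of covariates $p$ fixed. We determine how well the blip parameters can be estimated for growing $p$ when the population weighted least squares coefficients have this form, with bounded intercepts and bounded penalty. We assume sub-Gaussian data, a well-conditioned design, given weights, and at least one correct nuisance model. For $p\ge n^{1/4}$ and $\log p=o(n)$, the minimax squared error has exact order $n^{-3/4}+(\log p)/n$, and the minimax loss of value is its square root. The number of covariates therefore does not affect the rate until $\log p$ exceeds $n^{1/4}$. We construct a doubly robust, polynomial-time estimator that attains this rate and extend it to any fixed number of stages. In contrast, for $p\ge n^2$ and every non-random choice of tuning parameters, global minimizers of the pdWOLS objective have worst-case squared error at least of order $(n\log p)^{-1/2}$.

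## 1 Introduction

A dynamic treatment regime (DTR) assigns treatment at each stage of care from the information then available. Regression-based methods estimate it through the blip function, which describes how the effect of treatment varies between patients. The treatment-free outcome and the treatment mechanism are nuisances. Dynamic weighted ordinary least squares (dWOLS; Wallace and Moodie, 2015) is consistent if either nuisance is modelled correctly.

Bian et al. (2023) added variable selection to dWOLS through the reparametrization $\psi_j=\psi_0\tau_j\beta_j$ of Choi et al. (2010). They established oracle and double robustness results for fixed $p$, and examined $p>n$ by simulation. Their penalty expresses a quantitative form of strong heredity: a weak prognostic variable can only be a weak tailoring variable. We ask what accuracy this assumption permits in high dimensions, and whether pdWOLS achieves it.

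Existing results give two benchmarks. A bounded pdWOLS penalty puts the whole coefficient vector in an $\ell_1$ ball and the interactions in an $\ell_{1/2}$ ball. When $p\ge n$, the minimax squared errors over these balls are $(\log p/n)^{1/2}$ and $(\log p/n)^{3/4}$ (Raskutti et al., 2011). Penalized A-learning (Shi et al., 2018) uses sparsity of the blip, but not its link to the main effects. Minimax theory under qualitative heredity (Ye and Yang, 2019) concerns the whole regression function, and so includes the cost of estimating the main effects.

We show that the minimax rate for the blip is $n^{-3/4}+(\log p)/n$, which is smaller than both benchmarks. Sorting the covariates by their main effects places the interactions in a weighted $\ell_1$ body. With a known ordering and Gaussian white noise, estimation over such bodies is classical (Donoho and Johnstone, 1998; Birgé and Massart, 2001), and our selection step follows the latter paper. Using auxiliary statistics to guide thresholding also has precedents (Banerjee et al., 2020). Here, however, the ordering and the covariance are unknown, either nuisance model may be wrong, and the main effects cannot be estimated at the target rate.

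The main difficulty is to remove the bias caused by the main effects without losing a logarithm. The debiasing method of Javanmard and Montanari (2014) requires a correct linear model. Those of Bühlmann and van de Geer (2015) and Liang and Tan (2025) allow misspecification but impose sparsity conditions on the inverse Gram matrix. Liu et al. (2023) allow one nuisance to be arbitrary, but treat scalar effects. Our construction needs neither a correct linear model nor a sparse inverse, and it controls all subsets of coordinates at once. It uses predictable debiasing matrices, an idea from Deshpande et al. (2018), and chooses them by an argument in the style of Blackwell (1956) and Vovk et al. (2005).

Section 2 presents the estimator and the matching bounds. Section 3 compares the resulting rate with sparsity alone and with pdWOLS, and Section 4 discusses limitations. All proofs are in the Supporting Information.

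## 2 Methodology

### 2.1 Introductory Concepts and Notation

We begin with one stage. We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb R^p$, $A\in\{0,1\}$ and
$$E(Y\mid X,A)=f(X)+A\gamma(X),\qquad \gamma(x)=\psi_0+x^\top\psi .$$
Under consistency and no unmeasured confounding, $\gamma$ is the conditional treatment effect. The target is $\bar\psi=(\psi_0,\psi)$. Relative to the optimal rule, a rule $\rho:\mathbb R^p\to\{0,1\}$ loses the value
$$\operatorname{Reg}(\rho)=E\big[\,|\gamma(X)|\,I\{\rho(X)\ne I(\gamma(X)>0)\}\big].$$

Throughout, $p\to\infty$ and $\log p=o(n)$. We put
$$\sigma_n=\sqrt{\frac{\log p}{n}},\qquad r_n=\frac{\min(p,n^{1/4})+\log p}{n}.$$
The Euclidean norm is $\|\cdot\|$, and $x_S$ is $x$ with its entries outside $S$ set to zero. The sub-Gaussian norm is $\|U\|_{sg}=\inf\{t>0:Ee^{U^2/t^2}\le2\}$.

### 2.2 Penalized dWOLS and Its Parameter Space

Let $\pi(x)=P(A=1\mid X=x)$, and let $\tilde\pi$ be a given working propensity score. As in Bian et al. (2023), the weight $W=|A-\tilde\pi(X)|$ is treated as known; Corollary 1 allows it to be estimated. For $\lambda>0$ and $0<\alpha<1$, pdWOLS minimizes
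$$\frac1{2n}\sum_{i=1}^nW_i\big(Y_i-\beta_0-X_i^\top\beta-\psi_0A_i-A_iX_i^\top\psi\big)^2+\lambda(1-\alpha)\|\beta\|_1+\lambda\alpha\|\tau\|_1, \tag{1}$$
where $\psi_j=\psi_0\tau_j\beta_j$.

Write $Z=(1,X,A,AX)\in\mathbb R^d$, with $d=2p+2$, and
$$G=E(WZZ^\top),\qquad\theta=G^{-1}E(WZY),\qquad R=Y-Z^\top\theta .$$
Let $(\beta_0,\beta)$ be the coefficients of $(1,X)$ in $\theta$. Fix a constant $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. The class $\mathcal P$ consists of all laws, together with working scores, that satisfy three conditions.

**(A1)** Either $\tilde\pi=\pi$, or $f$ is affine.

**(A2)** $\|v^\top Z\|_{sg}\le L$ for all unit vectors $v$, $\|R\|_{sg}\le L$, $G\succeq I/L$, and $1/L\le\pi\le1-1/L$.

**(A3)** $\psi_j=\psi_0\tau_j\beta_j$ for all $j$, and $|\beta_0|$, $|\psi_0|$, $\|\beta\|_1$, $\|\tau\|_1$ are each at most 1.

Condition (A1) gives $\theta=(\beta_0,\beta,\psi_0,\psi)$, which is the double robustness of dWOLS. This is immediate for affine $f$. If $\tilde\pi=\pi$, then
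$$E(WA\mid X)=E\{W(1-A)\mid X\}=\pi(1-\pi).$$
The normal equations therefore hold at the true blip, with $(\beta_0,\beta)$ the $\pi(1-\pi)$-weighted projection of $f$. When $f$ is not affine, (A3) is an assumption on this projection.

We also consider subclasses in which the main effects decay faster. An *envelope* is a nonincreasing sequence with $0\le b_j\le1/j$. Let $\mathcal P(b)$ be the part of $\mathcal P$ in which the $j$th largest absolute entry of $\beta$ is at most $b_j$, for every $j$. The choice $b_j=1/j$ gives all of $\mathcal P$. Define the *effective number of tailoring variables*
$$m(b)=\min\Big\{1\le m\le p:\ b_j^2\log(ej/m)\le m^2/n\ \text{ for all }m<j\le p\Big\}. \tag{2}$$
For $b_j=j^{-a}$ with fixed $a\ge1$, we have $m(b)\asymp\min\{p,n^{1/(2a+2)}\}$. To see this, use $x^{-2a}\log(ex)\le1$ for $x\ge1$ in one direction and take $j=m+1$ in the other.

Unless stated otherwise, positive constants $c$ and $C$ depend only on $L$.

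### 2.3 Ranked dWOLS

For a set of positions $S=\{j_1<\dots<j_s\}$, put $j_0=0$ and
$$\ell(S)=\sum_{i=1}^s\big\{1+\lceil\log(j_i-j_{i-1})\rceil\big\},\qquad\ell(\emptyset)=0 .$$
An initial block of $s$ positions costs $s$, whereas an isolated late position costs about $\log p$.

Split the data into two halves. To simplify notation, let each half have $n$ observations; this affects only constants. The *ranked dWOLS* estimator uses the debiased fit of Section 2.4 twice.

Step 1: Compute the debiased fit on the first half. Relabel the covariates in decreasing order of their absolute estimated main effects.

Step 2: Arrange $Z$ so that $AX_1,\dots,AX_p$ occupy the first $p$ positions. Compute the debiased fit on the second half, and call its blip part $(\check\psi_0,\check\psi)$.

Step 3: With $C_*$ the constant in Lemma 1 below, find
$$\hat S\in\arg\min_{S\subset\{1,\dots,p\}}\Big\{\sum_{j\notin S}\check\psi_j^2+8C_*\ell(S)/n\Big\}. \tag{3}$$
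Return $\hat{\bar\psi}=(\hat\psi_0,\hat\psi)=(\check\psi_0,\check\psi_{\hat S})$ and the rule $\hat\rho(x)=I(\hat\psi_0+x^\top\hat\psi>0)$.

### 2.4 Algorithm Details

The debiased fit is
$$\check\theta=\frac1n\sum_{t=1}^nM_tW_tZ_tY_t ,$$
where the matrix $M_t$ depends only on the first $t-1$ observations. If $D_t=\sum_{r\le t}(M_rW_rZ_rZ_r^\top-I)$, then
$$\check\theta-\theta=\frac1nD_n\theta+\frac1n\sum_{t=1}^nM_tW_tZ_tR_t . \tag{4}$$
Since $E(WZR)=0$, the second term is a martingale average even when $f$ is misspecified. We do not estimate $G^{-1}$. Instead, each $M_t$ is chosen to push back against the imbalance $D_{t-1}$ accumulated so far.

For a set $S$ of size $s\ge1$, let
$$\mathcal N_S=\big\{\xi/(2\sqrt s):\ \xi\in\mathbb Z^d,\ \xi=\xi_S,\ \|\xi\|^2\le4s\big\}.$$
Let $i=(S,u,j)$ range over all triples with $1\le\ell(S)\le2n$, $u\in\mathcal N_S$ and $1\le j\le d$. With $e_j$ the $j$th basis vector and $c_1$ a small constant, define
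$$\kappa_i=\kappa_S=7\ell(S)+2\log d,\qquad\eta_i=c_1\sqrt{\kappa_i/n},$$
$$w_{i,t}=\exp\{\eta_iu^\top D_te_j-\kappa_i(1+t/n)\}.$$
At time $t$, take a singular value decomposition
$$Q_t=\sum_i\eta_iw_{i,t-1}\,ue_j^\top=U\Sigma V^\top,\qquad\text{and set}\quad M_t=-L\,UV^\top. \tag{5}$$

The sum in (5) has exponentially many terms, but it can be evaluated in polynomially many real operations. Fix $j$, $|S|$ and $\ell(S)$, which fixes $\eta_i$ and $\kappa_i$. Reading $(S,\xi)$ from left to right traces a path in an acyclic graph. A vertex records the last position, the number of positions used, and the partial sums of $\ell(S)$ and $\|\xi\|^2$, so there are $O(dn^3)$ vertices. The weight $w_{i,t-1}$ is a constant times a product over edges. The forward–backward recursion therefore gives the weighted sum of every coordinate of $\xi$. Problem (3) is a shortest path problem on the positions $1,\dots,p$.

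### 2.5 Multiple Intervals Estimation

For $K$ stages, let $H_k$ be the history at stage $k$, and let the blip be $A_k\gamma_k$ with $\gamma_k=\psi_{0k}+H_k^\top\psi_k$. Under sequential ignorability, the pseudo-outcome
$$\tilde Y_k=Y+\sum_{l>k}\{\max(\gamma_l,0)-A_l\gamma_l\}$$
follows the one-stage model with covariates $H_k$ and treatment $A_k$ (Robins, 2004). We divide the patients into $K$ groups of equal size and work backwards. Stage $k$ is fitted by ranked dWOLS on group $k$, with the later blips replaced by their estimates.

### 2.6 Asymptotic Properties

The following statements hold for all sufficiently large $n$.

**Theorem 1.** *Minimax Lower Bound: Let $b$ be an envelope with $b_1\ge\sigma_n$. Every estimator satisfies*
$$\sup_{\mathcal P(b)}P\Big\{\|\hat{\bar\psi}-\bar\psi\|^2\ge c\,\frac{m(b)+\log p}{n}\Big\}\ge\frac12 .$$
*Every estimated rule, linear or not, satisfies $\sup_{\mathcal P}P\{\operatorname{Reg}(\hat\rho)\ge c\sqrt{r_n}\}\ge1/2$. Both bounds remain true if the suprema are restricted to randomized trials with both nuisance models correct.*

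**Theorem 2.** *Doubly Robust Attainment: For every envelope $b$ and every member of $\mathcal P(b)$, with probability at least $1-2/p$, ranked dWOLS satisfies*
$$\|\hat{\bar\psi}-\bar\psi\|^2+\operatorname{Reg}(\hat\rho)^2+\frac{|\hat S|}{n}\le C\,\frac{m(b)+\log p}{n}.$$
*The procedure uses $L$. It does not use $b$, $G$, or knowledge of which nuisance model is correct.*

**Remark.** Taking $b_j=1/j$ shows that the minimax rate on $\mathcal P$ is $r_n$. If $p\ge n^{1/4}$ and $\log p\le n^{1/4}$, the squared error is of order $n^{-3/4}$ and the loss of value is of order $n^{-3/8}$. The estimated rule then uses $O(n^{1/4})$ tailoring variables. Because the lower bound already holds in a randomized trial, protection against one wrong nuisance model costs at most a constant factor.

**Corollary 1.** *Multiple Stages and Estimated Weights: Fix $K$, and let the histories have dimensions that tend to infinity and are at most $p$. Suppose that each $(H_k,A_k,\tilde Y_k)$, with working score $\tilde\pi_k$, satisfies (A1)–(A3). Let $\hat\pi_k\in[0,1]$ be fitted on independent data, with $\|\hat\pi_k-\tilde\pi_k\|_{L_2}\le\epsilon=o(1)$. Run the procedure of Section 2.5 with these scores and with $2L$ in place of $L$. With probability tending to one, the squared blip error at every stage is at most $C_K(r_n+\epsilon^2)$, where $C_K$ depends only on $K$ and $L$.*

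## 3 Analytical Comparisons

### 3.1 Sparsity without Heredity

By the Cauchy–Schwarz inequality, (A3) implies $\sum_j|\psi_j|^{1/2}\le1$. Every such $\psi$ occurs under (A3): take $\psi_0=1$ and $|\beta_j|=|\tau_j|=|\psi_j|^{1/2}$. Let $\mathcal P'$ be defined by (A1), (A2) and
$$|\beta_0|\le1,\qquad|\psi_0|\le1,\qquad\|\beta\|_1\le1,\qquad\sum_j|\psi_j|^{1/2}\le1 .$$
This class allows the same main effects and the same interactions as $\mathcal P$, but removes the link between them.

**Corollary 2.** *The Value of Heredity: If $p\ge n$, the minimax squared error on $\mathcal P'$ has order $(\log p/n)^{3/4}$, in the sense of Theorems 1 and 2. Ranked dWOLS attains it without modification.*

Thus heredity is worth a factor of $(\log p)^{3/4}$ when $n\le p\le\exp(n^{1/4})$. The estimator keeps the optimal rate on $\mathcal P'$ when heredity fails.

### 3.2 Examples Examining the Double Robustness of pdWOLS

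Both examples have $X\sim N(0,I_p)$, $\psi_0=1$ and $\psi=0$. The small absolute constants $q$ and $c_2$ are chosen in the proof.

*Example 1 (treatment model correct, treatment-free model incorrect).* Let $F=\operatorname{sign}(X_1X_2)$ and $Y=A+F$. Let $\pi=\tilde\pi$ equal $1-q$ when $F=1$, and $q$ otherwise. The weighted projection of $F$ on $(1,X)$ is zero.

*Example 2 (treatment model incorrect, treatment-free model correct).* Let $s=\lceil12/(c_2\sigma_n)\rceil$, $h=s^{-1/2}$ and $\zeta=h\sum_{j\le s}X_j$. Put $Y=A+h\zeta$, $\pi=1/2+\operatorname{sign}(\zeta)/4$ and $\tilde\pi=1/2$. There are $s$ confounders, each with main effect $1/s$.

Both examples belong to $\mathcal P$ when $L_0$ is large enough.

**Theorem 3.** *Suboptimality of pdWOLS: Let $p\ge n^2$. With probability tending to one, every global minimizer of (1) satisfies*
$$\|\hat{\bar\psi}-\bar\psi\|^2\ge c\,(n\log p)^{-1/2}.$$
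*This holds in Example 1 simultaneously for all tuning parameters with $\lambda(1-\alpha)\le c_2\sigma_n$, and in Example 2 simultaneously for all the others. Hence the bound holds in the worst case over $\mathcal P$ for every non-random sequence $(\lambda_n,\alpha_n)$.*

The two mechanisms are familiar separately. A light penalty lets the fit nearly interpolate, so the weights lose their effect (compare Byrd and Lipton, 2019). A heavy penalty leaves weak confounders unadjusted (Belloni et al., 2014). The theorem shows that no penalty level avoids both, whatever the value of $\alpha$.

**Remark.** The absence of noise in Example 2 is needed only for very small $\alpha$. Suppose that $\alpha$ is bounded away from zero. Then Gaussian noise with a small constant variance may be added, and the bound in that example improves to $c(\log p/n)^{1/2}$.

Table 1 collects the rates.

**Table 1.** Worst-case squared blip error when $p=n^a$ for fixed $a\ge2$.

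| Procedure and class | Order |
|---|---|
| pdWOLS with any non-random tuning, on $\mathcal P$ | at least $(n\log n)^{-1/2}$ |
| Minimax on $\mathcal P'$, attained by ranked dWOLS | $(\log n/n)^{3/4}$ |
| Minimax on $\mathcal P$, attained by ranked dWOLS | $n^{-3/4}$ |

## 4 Discussion

We have determined, up to constants, the accuracy available on the parameter space defined by the pdWOLS penalty. The main effects need only be ranked approximately, which is much easier than estimating them in Euclidean norm. Their remaining influence can be removed without knowing which nuisance model is correct.

The results have several limits. Condition (A3) allows arbitrarily small interactions, so our guarantees concern error, value and the size of the rule, and not exact recovery of the support. Theorem 3 concerns global minimizers of (1). It does not cover refitting, adaptive penalty factors, or a data-driven tuning rule that falls on different sides of $c_2\sigma_n$ in the two examples. Corollary 1 preserves the optimal rate only when $\epsilon^2=O(r_n)$, which suits a low-dimensional propensity model. Finally, ranked dWOLS was built to show that the lower bound is sharp. Its constants are conservative, its running time is a high-degree polynomial, and we have not studied it numerically.

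## Supporting Information

### A. Proof of Theorem 1

We use two standard facts.

- *Fano's inequality.* If $N\ge16$ laws have pairwise Kullback–Leibler divergences at most $(\log N)/4$, then any method of identifying the law errs with probability at least $1/2$ under one of them.
- *Sparse packing* (Massart, 2007, Lemma 4.10). If $M\ge4s$, there are $N$ vectors in $\{0,1\}^M$, each with $s$ ones, whose pairwise Hamming distances are at least $s/2$ and for which $\log N\ge0.2\,s\log(M/s)$.

Let $X\sim N(0,I_p)$, $A\sim\text{Bernoulli}(1/2)$ and $\varepsilon\sim N(0,1)$ be independent. Take $\tilde\pi=1/2$ and
$$Y=X^\top\beta+A(1+X^\top\psi)+\varepsilon .$$
Conditions (A1) and (A2) hold. For $n$ observations, the divergence between two such laws is
$$\tfrac n4\big(\|\beta-\beta'\|^2+\|\beta+\psi-\beta'-\psi'\|^2\big).$$
Let $c_0\le1$ be a small absolute constant.

*First family.* Put $a=c_0\sigma_n\le b_1$. For $j=1,\dots,p$, take $\beta=ae_j$ and $\psi=ae_j/2$. These laws lie in $\mathcal P(b)$, with $\|\tau\|_1=1/2$. The divergences are at most $2c_0^2\log p$, and the squared distances between blips equal $a^2/2$. Fano's inequality gives the lower bound $c(\log p)/n$. This suffices if $m(b)\le10\log p$.

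*Second family.* Suppose that $m(b)>10\log p$, and put $m'=m(b)-1$. By minimality in (2), some $M>m'$ satisfies
$$b_M^2\Lambda>m'^2/n,\qquad\text{where }\Lambda=\log(eM/m')\in[1,1+\log p].$$
Put $s=\lfloor m'/(4\Lambda)\rfloor$ and $a=c_0\sqrt{\Lambda/n}$. For large $p$ we have $s\ge1$, and hence $s\ge m'/(8\Lambda)$. Also $M\ge4s$ and $\log(M/s)\ge\Lambda$.

Let $\beta$ equal $b_M$ on the first $M$ coordinates and zero elsewhere. It respects the envelope, and $\|\beta\|_1=Mb_M\le1$. Let $\psi$ range over $a$ times the packing vectors. Then
$$\|\tau\|_1=sa/b_M\le c_0/4,$$
so these laws lie in $\mathcal P(b)$. The divergences are at most $c_0^2s\Lambda/2$, whereas $\log N\ge0.2s\Lambda\to\infty$. The squared distances are at least $sa^2/2\ge c_0^2m'/(16n)$. Fano's inequality gives the lower bound $c\,m(b)/n$ and proves the first claim.

*Loss of value.* Apply these constructions to the first $p-1$ covariates with the envelope $1/(2j)$, for which $m(b)\asymp\min(p,n^{1/4})$. They use at most half of each $\ell_1$ budget. Let $X_p$ be independent and uniform on $\{-4,4\}$, with $\beta_p=\tau_p=1/2$. The resulting laws lie in $\mathcal P$ and have the same divergences as before.

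When $X_p=-4$, the effect is $X^\top u$, where $u$ is the interaction vector from the construction. In the relevant family, the vectors $u$ have a common norm of at least $c\sqrt{r_n}$, and their pairwise cosines lie in $[0,3/4]$. For distinct $u,u'$ and any rule $\rho$,
$$\operatorname{Reg}_u(\rho)+\operatorname{Reg}_{u'}(\rho)\ge\tfrac12E\big[\min(|X^\top u|,|X^\top u'|)\,I\{(X^\top u)(X^\top u')<0\}\big]\ge c\|u\|.$$
The last step holds because the two variables are jointly Gaussian with correlation in $[0,3/4]$. A rule with loss below $c\|u\|/2$ therefore identifies the law, and Fano's inequality applies again. ∎

### B. The Debiased Fit

We allow the moment condition to hold only approximately, as Corollary 1 requires.

**Lemma 1.** *Let $(W_t,Z_t,Y_t)$ be independent and identically distributed, with $0\le W\le1$, $G\succeq I/L$, and $\|v^\top Z\|_{sg}\le L$ for unit $v$. Let $\theta$ be any vector with $\|\theta\|_1\le4$ such that $R=Y-Z^\top\theta$ satisfies $\|R\|_{sg}\le L$ and $\|E(WZR)\|\le\epsilon$. There is a constant $C_*$, depending only on $L$, such that with probability at least $1-1/p$,*
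$$\|(\check\theta-\theta)_S\|^2\le C_*\Big\{\frac{\ell(S)+\log p}{n}+\epsilon^2\Big\}\qquad\text{for all }S\subset\{1,\dots,d\}.$$

*Proof.* *Nets and counting.* Let $|S|=s$, and let $v$ be a unit vector supported on $S$. Rounding $2\sqrt s\,v$ towards zero shows that $v$ is within $1/2$ of $\mathcal N_S$. Hence
$$\|x_S\|\le2\max_{u\in\mathcal N_S}u^\top x\qquad\text{for every }x. \tag{6}$$
Moreover, $|\mathcal N_S|\le e^{4s}(\sum_{z\in\mathbb Z}e^{-z^2})^s\le e^{5\ell(S)}$. A set is determined by its gaps, so
$$\sum_{S\ne\emptyset}e^{-2\ell(S)}\le\sum_{s\ge1}\Big(e^{-2}\sum_{g\ge1}g^{-2}\Big)^s<1 .$$
It follows that $\sum_ie^{-\kappa_i}\le1/d$. For large $n$, we also have $\kappa_i\le15n$.

*The imbalance.* The choice (5) gives
$$\operatorname{tr}\{Q_t^\top(M_tG-I)\}=-L\operatorname{tr}(\Sigma V^\top GV)-\operatorname{tr}Q_t\le-\operatorname{tr}\Sigma+\operatorname{tr}\Sigma=0. \tag{7}$$
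Only $G\succeq I/L$ is used here.

Let $E_{t-1}$ denote expectation given the first $t-1$ observations, and put
$$T_i=\eta_iu^\top(M_tW_tZ_tZ_t^\top-I)e_j .$$
The operator norm of $M_t$ is $L$. Conditionally on the past, $T_i$ is therefore sub-exponential with norm at most $C\eta_i$. If $c_1$ is small enough, then $|E_{t-1}T_i|\le1/2$ and
$$E_{t-1}e^{T_i}\le1+E_{t-1}T_i+\frac{\kappa_i}{2n}\le(1+E_{t-1}T_i)\,e^{\kappa_i/n}.$$
For $\Phi_t=\sum_iw_{i,t}$, this inequality and (7) give
$$E_{t-1}\Phi_t\le\Phi_{t-1}+\operatorname{tr}\{Q_t^\top(M_tG-I)\}\le\Phi_{t-1}.$$
Since $\Phi_0\le1/d$, Markov's inequality shows that $\Phi_n<1$ with probability at least $1-1/d$. On this event, $u^\top D_ne_j\le(2/c_1)\sqrt{n\kappa_S}$ for every triple. By (6) and the triangle inequality,
$$\|(D_n\theta)_S\|\le\sum_j|\theta_j|\,\|(D_ne_j)_S\|\le C\sqrt{n\kappa_S}\qquad\text{whenever }\ell(S)\le2n .$$

*The noise.* Put $\mu=E(WZR)$ and $B=\sum_tM_t(W_tZ_tR_t-\mu)$. For each $u\in\mathcal N_S$, the variable $u^\top B$ is a sum of martingale differences with conditional sub-exponential norms at most $C$. Since $\kappa_S\le15n$, Bernstein's inequality gives
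$$P\big(u^\top B>C\sqrt{n\kappa_S}\big)\le e^{-\kappa_S}.$$
A union bound and (6) show that, with probability at least $1-1/d$, we have $\|B_S\|\le C\sqrt{n\kappa_S}$ whenever $\ell(S)\le2n$.

*Conclusion.* By (4), $\check\theta-\theta=y+y'$, where $y=(D_n\theta+B)/n$ and $\|y'\|=\|n^{-1}\sum_tM_t\mu\|\le L\epsilon$. With probability at least $1-2/d\ge1-1/p$,
$$\|y_S\|^2\le C\{\ell(S)+\log p\}/n\qquad\text{whenever }\ell(S)\le2n .$$

Now suppose that $\ell(S)>2n$. Cut $S$ into consecutive runs, closing a run as soon as its terms in $\ell(S)$ sum to at least $n$. There are at most $1+\ell(S)/n$ runs. Each term is at most $2+\log d$, and only the first term changes when a run $S'$ is considered alone. Thus $\ell(S')\le n+2(2+\log d)\le2n$, and so $\|y_{S'}\|^2\le C$. Summing over the runs gives $\|y_S\|^2\le C\ell(S)/n$. ∎

### C. Proof of Theorem 2

Condition (A3) gives $\|\theta\|_1\le4$, so Lemma 1 applies with $\epsilon=0$. We keep $\epsilon$ in the formulas for later use. Apply the lemma to the first half, and then to the second half conditionally on the first. Both conclusions hold with probability at least $1-2/p$.

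*An oracle inequality.* Let $z=\check\psi-\psi$. For any $S$, definition (3) gives
$$\|\check\psi-\hat\psi\|^2+8C_*\ell(\hat S)/n\le\|\check\psi-\psi_S\|^2+8C_*\ell(S)/n .$$
Expanding the squares, we obtain
$$\|\hat\psi-\psi\|^2+8C_*\ell(\hat S)/n\le\|\psi_{S^c}\|^2+8C_*\ell(S)/n+2z^\top(\hat\psi-\psi_S).$$
The vector $\hat\psi-\psi_S$ is supported on $S\cup\hat S$. The last term is therefore at most
$$4\|z_S\|^2+4\|z_{\hat S}\|^2+\tfrac12\|\hat\psi-\psi\|^2+\tfrac12\|\psi_{S^c}\|^2 .$$
Apply Lemma 1 to $S$, to $\hat S$, and to the single coordinate $\psi_0$. This gives
$$\|\hat{\bar\psi}-\bar\psi\|^2+\frac{\ell(\hat S)}n\le C\min_S\Big\{\|\psi_{S^c}\|^2+\frac{\ell(S)}n\Big\}+C(\sigma_n^2+\epsilon^2). \tag{8}$$
Heredity has not been used so far.

*The ranking.* Applied to singletons, Lemma 1 shows that the first-half estimate satisfies $\|\check\beta-\beta\|_\infty\le\Delta$, where $\Delta=C(\sigma_n+\epsilon)$. The sorted absolute entries of the two vectors then also differ by at most $\Delta$. After relabelling,
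$$|\beta_j|\le|\check\beta_j|+\Delta\le b_j+2\Delta .$$

*A good set.* Write $m=m(b)$ and $\Lambda_j=\log(ej/m)$, and take
$$S=\{1,\dots,m\}\cup\{j>m:|\tau_j|>\Lambda_j/m\}.$$
For $j\notin S$, definition (2) gives $\tau_j^2b_j^2\le|\tau_j|m/n$. Hence
$$\|\psi_{S^c}\|^2\le2\sum_{j\notin S}\tau_j^2b_j^2+8\Delta^2\|\tau\|^2\le2m/n+8\Delta^2 .$$

Let $j_1<j_2<\cdots$ be the members of $S$ above $m$. Put $j_0=m$ and $g_i=j_i-j_{i-1}$. Since $\|\tau\|_1\le1$, we have $\sum_i\Lambda_{j_i}\le m$. The inequality $\log x\le x$ gives
$$2+\log g_i=2\Lambda_{j_i}+\log\frac{m^2g_i}{j_i^2}\le2\Lambda_{j_i}+m^2\Big(\frac1{j_{i-1}}-\frac1{j_i}\Big).$$
The last terms telescope, so $\ell(S)\le m+2m+m=4m$. Substituting in (8) yields
$$\|\hat{\bar\psi}-\bar\psi\|^2+\ell(\hat S)/n\le C(m/n+\sigma_n^2+\epsilon^2). \tag{9}$$

Finally, $|\hat S|\le\ell(\hat S)$. Let $\hat\gamma$ be the fitted effect. Wherever $\hat\rho$ differs from the optimal rule, $|\gamma|\le|\hat\gamma-\gamma|$. By (A2), it follows that $\operatorname{Reg}(\hat\rho)\le C\|\hat{\bar\psi}-\bar\psi\|$. ∎

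### D. Proofs of the Corollaries

*Corollary 1.* We use backward induction. At stage $k$, condition on the fitted scores and on the groups used for the later stages. Let $\delta$ be the sum of the Euclidean errors at those stages. By induction, $\delta^2\le C_K(r_n+\epsilon^2)=o(1)$ with probability tending to one.

For $a\in\{0,1\}$, the map $x\mapsto\max(x,0)-ax$ is 1-Lipschitz. The estimated and true pseudo-outcomes therefore differ by a variable with sub-Gaussian norm at most $L\delta$. The estimated weight satisfies $|\hat W-W|\le|\hat\pi_k-\tilde\pi_k|$.

Let $\hat R$ be the estimated pseudo-outcome minus $Z^\top\theta$, where $\theta$ is the stage-$k$ population coefficient. The Cauchy–Schwarz inequality and the fourth-moment bounds implied by (A2) give
$$\|E(\hat WZ\hat R)\|\le C(\delta+\epsilon),\qquad E(\hat WZZ^\top)\succeq(1/L-C\epsilon)I,\qquad\|\hat R\|_{sg}\le L(1+\delta).$$
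Lemma 1 thus applies with $2L$ in place of $L$, and $C(\delta+\epsilon)$ in place of $\epsilon$. Inequality (9), with $b_j=1/j$, completes the induction. ∎

*Corollary 2.* On $\mathcal P'$ we still have $\|\theta\|_1\le4$, so (8) holds. Take $S=\{j:|\psi_j|>\sigma_n\}$. Then
$$|S|\le\sigma_n^{-1/2},\qquad\|\psi_{S^c}\|^2\le\sigma_n^{3/2},\qquad\ell(S)\le|S|(2+\log p).$$
This gives the upper bound $C\sigma_n^{3/2}$.

For the lower bound, use the trial and the packing of Section A with $\beta=0$, $M=p$, $s=\lfloor\sigma_n^{-1/2}\rfloor$ and $a=c_0\sigma_n$. Then $s\sqrt a\le1$, so the laws lie in $\mathcal P'$. Since $p\ge n$, we have $\log N\ge0.15\,s\log p$. The divergences are at most $c_0^2s(\log p)/2$, and the squared distances are at least $c\sigma_n^{3/2}$. Fano's inequality finishes the proof. ∎

### E. Proof of Theorem 3

Write $\lambda_1=\lambda(1-\alpha)$. Let $\mathbf X$ be the covariate matrix, and identify each variable with its vector of $n$ observed values. Put $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$. Every probabilistic bound below holds on an event that does not depend on $(\lambda,\alpha)$ and has probability tending to one.

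*A global minimizer has at most $n$ interactions.* Suppose otherwise. The vectors $v_j=\hat\beta_jX_j+\hat\psi_jAX_j$ with $\hat\psi_j\ne0$ then satisfy a nontrivial relation $\sum_jx_jv_j=0$. Choose its sign so that $\sum_jx_j|\hat\beta_j|\le0$. All these $\hat\beta_j$ are nonzero, so some $x_j$ is negative.

Keep $\hat\tau$ fixed, replace $\hat\beta_j$ by $(1+tx_j)\hat\beta_j$, and increase $t$ from zero until one factor vanishes. The fit is unchanged and $\|\hat\beta\|_1$ does not increase. Setting the corresponding $\hat\tau_j$ to zero now strictly lowers (1), which is a contradiction.

By the Gaussian operator norm bound and a union bound, every submatrix of $\mathbf X$ with $n$ columns has norm at most $C\sqrt{n\log p}$. Let $J$ be the fitted interaction term, with entries $A_iX_i^\top\hat\psi$. Suppose that a global minimizer has
$$\|\hat{\bar\psi}-\bar\psi\|\le\delta(n\log p)^{-1/4},$$
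where $\delta<1$ is a small constant. Since $\bar\psi=(1,0)$ in both examples, it follows that
$$\|J\|_n\le C\delta\sqrt{\sigma_n},\qquad|\hat\psi_0-1|\le\delta\sqrt{\sigma_n}. \tag{10}$$
We show that (10) is impossible. Let $\hat R$ denote the residual vector of the minimizer.

*Example 1, with $\lambda_1\le c_2\sigma_n$.* We use the Gaussian quotient property (Foucart and Rauhut, 2013, Section 11.3). It states that, for $p\ge2n$ and with probability at least $1-e^{-cn}$, every $y\in\mathbb R^n$ equals $\mathbf Xu$ for some $u$ with
$$\|u\|_1\le C\|y\|/\sqrt{\log(ep/n)},$$
where $c$ and $C$ are absolute.

Take $\beta_0=-1$, $\psi_0=3$ and $\tau=0$. The remaining vector $Y+1-3A=F-(2A-1)$ has entries of magnitude 2 with probability $q$, and zero entries otherwise. Its $\|\cdot\|_n$ norm is at most $3\sqrt q$. Interpolating it with main effects, and using $p\ge n^2$, bounds the minimum of (1) by $C_3\sqrt q\,\lambda_1/\sigma_n$, with $C_3$ absolute. Since $W\ge q$, this gives
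$$\sigma_n\|\hat\beta\|_1\le C_3\sqrt q,\qquad\|\hat R\|_n^2\le2C_3c_2/\sqrt q .$$

Let $F_c$ be $F$ minus its sample mean. Both $X_j$ and $FX_j$ are standard normal for every $j$. Hence $\max_j|\langle F_c,X_j\rangle_n|\le C_4\sigma_n$, with $C_4$ absolute. Take the inner product of $F_c$ with the identity
$$F=\hat R+\hat\beta_0+(\hat\psi_0-1)A+\mathbf X\hat\beta+J .$$
By (10),
$$1-o(1)\le\|\hat R\|_n+C_4\sigma_n\|\hat\beta\|_1\le(2C_3c_2/\sqrt q)^{1/2}+C_3C_4\sqrt q .$$
Choose first $q<1/2$ and then $c_2$ so that both terms on the right are at most $1/3$. This gives a contradiction.

*Example 2, with $\lambda_1>c_2\sigma_n$.* Here $h^2\asymp\sigma_n$ and $12h^2\le\lambda_1$. Let $(g_0,g_1)$ be the sample least squares coefficients of $\zeta$ on $(1,A)$. They converge in probability to $(-E|\zeta|/2,\,E|\zeta|)$, where $\zeta$ is standard normal. We may therefore assume that $|g_0|\le1$ and $3/4\le g_1\le1$.

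For $V\in\{1,A,\zeta\}$ we have $|E(X_jV)|\le h$. Bernstein's inequality gives
$$\max_j|\langle X_j,V\rangle_n|\le h+C\sigma_n\le2h. \tag{11}$$
The least squares residual of $Y$ on $(1,A)$ is $R^0=h(\zeta-g_0-g_1A)$. It satisfies
$$\|R^0\|_n\le2h,\qquad\max_j|\langle X_j,R^0\rangle_n|\le6h^2\le\lambda_1/2 .$$

Put $\Gamma=R^0-\hat R$. For some scalar $g$,
$$\Gamma=g+(\hat\psi_0-1-hg_1)A+\mathbf X\hat\beta+J .$$
Compare the minimizer with the least squares fit on $(1,A)$, which incurs no penalty. Since $W=1/2$ and $R^0$ is orthogonal to $1$ and $A$,
$$\tfrac14\|\Gamma\|_n^2+\lambda_1\|\hat\beta\|_1+\lambda\alpha\|\hat\tau\|_1\le\tfrac12\langle R^0,\Gamma\rangle_n\le\tfrac12\lambda_1\|\hat\beta\|_1+\tfrac12\langle R^0,J\rangle_n. \tag{12}$$
By (10), the last term is at most $C\delta h^2$. Thus $\|\Gamma\|_n\le C\sqrt\delta\,h$ and $\|\hat\beta\|_1\le C\delta$.

Now take the inner product of $\Gamma$ with $A$ minus its sample mean, whose squared $\|\cdot\|_n$ norm tends to $1/4$. By (11),
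$$\tfrac15|\hat\psi_0-1-hg_1|\le\|\Gamma\|_n+4h\|\hat\beta\|_1+\|J\|_n\le C\sqrt\delta\,h .$$
However, $g_1\ge3/4$, and (10) gives $|\hat\psi_0-1|\le C\delta h$. For small $\delta$ these bounds are incompatible. ∎

*Proof of the remark after Theorem 3.* Add independent $N(0,v^2)$ noise to $Y$ in Example 2, and let $R^0$ again be the residual of $Y$ on $(1,A)$. Bound (11) also holds with $AX_j$ in place of $X_j$. For a small constant $v$, both $|\langle X_j,R^0\rangle_n|$ and $|\langle AX_j,R^0\rangle_n|$ are therefore at most $6h^2+Cv\sigma_n\le\lambda_1$. Hence (12) holds, and its last term is at most $\lambda_1\|\hat\psi\|_1/2$.

Suppose that the blip error is at most $h/2$. Then, uniformly in $j$,
$$|\hat\psi_j|=|\hat\psi_0\hat\psi_j|^{1/2}|\hat\tau_j\hat\beta_j|^{1/2}\le o(1)\,(|\hat\tau_j|+|\hat\beta_j|).$$
When $\alpha$ is bounded away from zero, (12) forces $\hat\beta=\hat\tau=0$ and $\Gamma=0$. Then $\hat\psi_0$ is the unadjusted least squares coefficient, so $\hat\psi_0-1=hg_1+O_P(n^{-1/2})$. This exceeds $h/2$ with probability tending to one, which is a contradiction. The squared error is therefore at least $h^2/4\ge c\sigma_n$. ∎
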